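# A short proof of the asymptotic optimality of regularized linear classifiers for functional fragments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kraus and Stefanucci showed that the conjugate gradient classifier, trained on incompletely observed Gaussian curves, asymptotically attains the optimal, possibly zero, misclassification probability. Their proof adapts stochastic expansions from the theory of functional partial least squares. We give a short, self-contained proof that uses no expansion and never compares the empirical projection direction with its population version. It combines the minimizing property of the direction, tested against one fixed function, with a lower bound for the estimated covariance on the Krylov subspace. The conditions on the number of iterations are weaker than the original ones. A few more lines give the corresponding theorems for principal component and ridge classifiers, also under weaker conditions.

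**Key words and phrases:** Classification; conjugate gradients; functional data; Krylov subspace; partial observation; regularization.

## 1 Introduction

This note concerns the assignment of a random function to one of two Gaussian populations with a common covariance operator. Delaigle and Hall (2012a) showed that classifiers based on a single projection can come arbitrarily close to the optimal error rate, and that this rate can be zero. Berrendero et al. (2018) explained the zero rate by the mutual singularity of the two distributions.

Kraus and Stefanucci (2017) obtained projection directions by regularized minimization of a quadratic functional, which can be estimated even when each training curve is seen only on part of the domain. Their main result, Theorem 1, states that the empirical conjugate gradient classifier is asymptotically optimal if the number of iterations grows slowly enough. Their Theorems 2 and 3 treat principal component and ridge regularization. We refer throughout to the arXiv version of their paper.

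The original proof of Theorem 1, the only one we know of, first treats the population regularization path and then shows that the empirical path stays close to it. The second step is delicate, since both paths may diverge and both involve inverses of nearly singular matrices. It is carried out by adapting the proofs of Theorems 5.1–5.3 and formula (7.27) of Delaigle and Hall (2012b). These expand, in turn, the Krylov basis, its moment matrix, the coefficients of the solution and the resulting predictor.

We show that this step can be omitted. The empirical direction is optimal in its own subspace, so its estimated signal-to-noise ratio is asymptotically no worse than that of any fixed function which the subspace approximates. This estimated ratio can be trusted as soon as the estimated covariance, restricted to the subspace, dominates its own estimation error. For Krylov subspaces a crude telescoping bound is enough to verify the latter property.

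Section 2 introduces the model, and Section 3 states the results and relates them to earlier work. All proofs are in Appendix A. The new argument for the main theorem occupies Subsections A.2 and A.3.

## 2 Linear classifiers and their regularization

Let $L^2(\mathcal I)$ be the space of square integrable functions on a compact domain $\mathcal I$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|\cdot\|_\infty$ for the operator norm and $\mathscr I$ for the identity. A function $X$ comes from group 0 or group 1 with equal probabilities. In group $j$ it is Gaussian with mean $\mu_j$, covariance kernel $\rho$ and covariance operator

$$\mathscr R=\sum_{k=1}^\infty\lambda_k\varphi_k\otimes\varphi_k,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\quad \lambda_k\to0 .$$

Put $\mu=\mu_1-\mu_0$ and $\Delta=\|\mathscr R^{-1/2}\mu\|$, with $\Delta=\infty$ if $\mu$ is outside the range of $\mathscr R^{1/2}$. The optimal misclassification probability is $1-\Phi(\Delta/2)$, where $\Phi$ is the standard normal distribution function.

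We need two properties of $\Delta$. If it is finite, the Cauchy–Schwarz inequality gives

$$|\langle\mu,\psi\rangle|\le\Delta\langle\psi,\mathscr R\psi\rangle^{1/2},\qquad\psi\in L^2(\mathcal I).\tag{1}$$

Whether or not it is finite, the spectral decomposition and monotone convergence give

$$\langle\mu,(\mathscr R+a\mathscr I)^{-1}\mu\rangle\uparrow\Delta^2\quad\text{as }a\downarrow0.\tag{2}$$

The linear classifier with direction $\psi$ chooses group 1 when $\langle X-\bar\mu,\psi\rangle\langle\mu,\psi\rangle>0$, where $\bar\mu=(\mu_0+\mu_1)/2$. Each of the three regularization methods selects a closed subspace $S$ and a number $\alpha\ge0$, and finds $\psi$ by solving

$$\text{minimize }\tfrac12\langle\psi,(\mathscr R+\alpha\mathscr I)\psi\rangle-\langle\mu,\psi\rangle\quad\text{subject to }\psi\in S.\tag{3}$$

For $m$ steps of conjugate gradients, $\alpha=0$ and $S$ is the Krylov subspace $K_m(\mathscr R,\mu)=\operatorname{span}(\mu,\mathscr R\mu,\dots,\mathscr R^{m-1}\mu)$. For $m$ principal components, $\alpha=0$ and $S=\operatorname{span}(\varphi_1,\dots,\varphi_m)$. For the ridge method, $\alpha>0$ and $S=L^2(\mathcal I)$.

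## 3 Classifiers trained on functional fragments

The training data are mutually independent curves $X_{j1},\dots,X_{jn_j}$ from groups $j=0,1$, and $n=\min(n_0,n_1)$. The curve $X_{ji}$ is recorded only on a set $O_{ji}$, a finite union of intervals, and these sets are independent of the curves. Let $M_j(s,t)$ be the number of curves in group $j$ recorded at both $s$ and $t$.

The estimator $\hat\mu_j(t)$ is the average of the $M_j(t,t)$ values available at $t$. Let $\hat\rho_j(s,t)$ be the sample covariance, with divisor $M_j(s,t)$, of the available pairs $(X_{ji}(s),X_{ji}(t))$. The pooled estimator $\hat\rho(s,t)$ is the average of $\hat\rho_0(s,t)$ and $\hat\rho_1(s,t)$ with weights proportional to $M_0(s,t)$ and $M_1(s,t)$. Empty averages are zero. The operator $\hat{\mathscr R}$ with kernel $\hat\rho$ is self-adjoint and compact, but it may have negative eigenvalues.

Put $\hat\mu=\hat\mu_1-\hat\mu_0$ and $\hat{\bar\mu}=(\hat\mu_0+\hat\mu_1)/2$. The empirical classifier with direction $\hat\psi$ assigns a new, independent function $X$ to group 1 when

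$$\langle X-\hat{\bar\mu},\hat\psi\rangle\langle\hat\mu,\hat\psi\rangle>0 .$$

We denote its misclassification probability, conditional on the training data, by $\operatorname{err}(\hat\psi)$.

The directions $\hat\psi^{\rm CG}_m$, $\hat\psi^{\rm PC}_m$ and $\hat\psi^{\rm Ridge}_\alpha$ are obtained by substituting $\hat\mu$ and $\hat{\mathscr R}$ in (3), including in the definition of $S$. Under the conditions of the theorems below, these problems have unique solutions with probability tending to one. The definition of the directions on the remaining event is immaterial.

**Assumption 1.** *There is $\delta>0$ such that, for $j=0,1$,*

$$\sup_{(s,t)\in\mathcal I\times\mathcal I}P\{n_j^{-1}M_j(s,t)\le\delta\}=O(n_j^{-2}).$$

This is Assumption 1(b) of Kraus and Stefanucci (2017), with a misprint corrected. The inequality inside the probability is printed there as $>\delta$, in which form the condition would always hold with $\delta=1$. Their Assumption 1(a), finiteness of fourth moments, is automatic for Gaussian functions.

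The estimation error enters our argument only through

$$\varepsilon_n=\|\hat\mu_0-\mu_0\|+\|\hat\mu_1-\mu_1\|+\|\hat{\mathscr R}-\mathscr R\|_\infty .$$

Its order is known from Kraus (2015, Proposition 1). We include the short calculation for completeness.

**Proposition 1.** *Under Assumption 1, $\varepsilon_n=O_P(n^{-1/2})$ as $n\to\infty$.*

The next result reduces asymptotic optimality to a stability condition and an approximation condition.

**Proposition 2.** *Let Assumption 1 hold and let $n\to\infty$. Let $\hat S_n$ be closed subspaces determined by the training data, with orthogonal projections $\hat{\mathscr P}_n$, and let $0\le\alpha_n\to0$. Suppose that*

(a) *there are constants $\theta_n$ with $n^{1/2}\theta_n\to\infty$ such that, with probability tending to one,*
$$\langle v,(\hat{\mathscr R}+\alpha_n\mathscr I)v\rangle\ge\theta_n\|v\|^2\quad\text{for all }v\in\hat S_n;$$

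(b) *$\hat{\mathscr P}_n\mathscr R^k\mu\to\mathscr R^k\mu$ in probability for each fixed $k=0,1,\dots$*

*Let $\hat\psi$ minimize $\frac12\langle\psi,(\hat{\mathscr R}+\alpha_n\mathscr I)\psi\rangle-\langle\hat\mu,\psi\rangle$ over $\hat S_n$. Then $\operatorname{err}(\hat\psi)\to1-\Phi(\Delta/2)$ in probability.*

We can now state the main theorem. Let $H$ be the $m\times m$ matrix with entries $h_{jk}=\langle\mu,\mathscr R^{j+k-1}\mu\rangle$, and let $\omega_m$ be its smallest eigenvalue.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $n\to\infty$, $m_n\to\infty$ and*

$$\liminf_{n\to\infty}n\omega_{m_n}^{r}>0\quad\text{for some }r>2.\tag{4}$$

*Then $\operatorname{err}(\hat\psi^{\rm CG}_{m_n})\to1-\Phi(\|\mathscr R^{-1/2}\mu\|/2)$ in probability.*

Theorem 1 of Kraus and Stefanucci (2017) has the same conclusion under the conditions $m_n\to\infty$, $m_n\le Cn^{1/2}$ and

$$n^{-1/2}\omega_{m_n}^{-1}\|\gamma^{(m_n)}\|+n^{-1}\omega_{m_n}^{-3}\to0,$$

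where $\gamma^{(m)}=H^{-1}d$ and $d_j=\langle\mu,\mathscr R^{j-1}\mu\rangle$. The convergence of the second summand alone implies (4) with $r=3$, so their theorem is contained in ours. As in their result, neither $\|\mathscr R^{-1}\mu\|$ nor $\|\mathscr R^{-1/2}\mu\|$ has to be finite.

Proposition 2 also covers the other two methods.

**Theorem 2.** *Let Assumption 1 hold and let $\mu$ lie in the closed span of $\varphi_1,\varphi_2,\dots$ Suppose that $n\to\infty$, $m_n\to\infty$ and $n\lambda_{m_n}^2\to\infty$. Then $\operatorname{err}(\hat\psi^{\rm PC}_{m_n})\to1-\Phi(\|\mathscr R^{-1/2}\mu\|/2)$ in probability.*

The original theorem requires $n\lambda_{m_n}^4\to\infty$ and a condition on the gaps between eigenvalues, whereas here repeated eigenvalues are allowed. The assumption on $\mu$ is implicit in the original paper, which expands $\mu$ in the functions $\varphi_k$.

**Theorem 3.** *Let Assumption 1 hold. Suppose that $n\to\infty$, $0<\alpha_n\to0$ and $n\alpha_n^2\to\infty$. Then $\operatorname{err}(\hat\psi^{\rm Ridge}_{\alpha_n})\to1-\Phi(\|\mathscr R^{-1/2}\mu\|/2)$ in probability.*

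The original condition in this case is $n\alpha_n^4\to\infty$.

We end the section with the relation of the proof to earlier work. Apart from the papers discussed in Section 1, the closest is Blanchard and Krämer (2010), who prove consistency of kernel partial least squares regression under two data-driven stopping rules. For the second rule they use moment matrices of the same type as $H$ and telescoping bounds for powers of operators, as we do. They then bound the distance between the empirical and population iterates, which is the step that Proposition 2 removes. The polynomial vanishing at the leading eigenvalues, used in Subsection A.3, is a classical device. It serves to compare conjugate gradients with principal components in Blanchard and Krämer (2010, Theorem 1) and Kraus and Stefanucci (2017, Proposition 2), following Phatak and de Hoog (2002). Such polynomials also underlie results on superlinear convergence of conjugate gradients (Winther, 1980). Here the polynomial shows that exponential losses in $m$ are harmless. For this reason we do not need the normalization of the covariance to norm below one that is used by Delaigle and Hall (2012b).

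The division into conditions (a) and (b) follows the standard analysis of Galerkin methods with perturbed bilinear forms; see Strang's first lemma in Ciarlet (1978, Section 4.1). Park et al. (2020, Proposition 6) prove asymptotic optimality for a classifier that adds $L^1$ and derivative penalties to the same quadratic functional. They require the estimation error to be of smaller order than the smoothing parameter, which parallels the condition in Theorem 3. None of these results is invoked in the proofs.

## A Proofs

### A.1 Proof of Proposition 1

Fix $j$, condition on the observation sets, and write $M=M_j(s,t)$ and $w=\rho(s,s)\rho(t,t)\ge\rho(s,t)^2$. If $M\ge1$, then $\hat\rho_j(s,t)$ is the sample covariance of $M$ independent bivariate normal vectors. Its bias is $-\rho(s,t)/M$ and its variance is $(M-1)\{w+\rho(s,t)^2\}/M^2$. If $M=0$, its squared error is $\rho(s,t)^2$. In both cases its mean squared error is at most $2w/\max(M,1)$. Similarly, the mean squared error of $\hat\mu_j(t)$ is at most $\{\rho(t,t)+\mu_j(t)^2\}/\max\{M_j(t,t),1\}$.

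By Assumption 1, uniformly in $s$ and $t$,

$$\mathsf E\{1/\max(M,1)\}\le(\delta n_j)^{-1}+P(M\le\delta n_j)=O(n^{-1}).$$

Since $\int\rho(t,t)\,dt<\infty$, integration shows that $\mathsf E\|\hat\mu_j-\mu_j\|^2$ and $\mathsf E\iint(\hat\rho_j-\rho)^2$ are $O(n^{-1})$. Finally, $\hat\rho$ lies pointwise between $\hat\rho_0$ and $\hat\rho_1$, so

$$\|\hat{\mathscr R}-\mathscr R\|_\infty^2\le\iint(\hat\rho-\rho)^2\le\iint(\hat\rho_0-\rho)^2+\iint(\hat\rho_1-\rho)^2 .$$

Hence $\mathsf E\varepsilon_n^2=O(n^{-1})$. ∎

### A.2 Proof of Proposition 2

If $\mu=0$, every classifier has error $1/2$, as claimed. Otherwise fix $z$ with $0<z<\Delta$. Write $\hat{\mathscr A}=\hat{\mathscr R}+\alpha_n\mathscr I$ and work on the event in (a). There $\langle\cdot,\hat{\mathscr A}\,\cdot\rangle$ is an equivalent inner product on $\hat S_n$. Thus $\hat\psi$ exists, is unique and satisfies $\langle\hat\psi,\hat{\mathscr A}v\rangle=\langle\hat\mu,v\rangle$ for all $v\in\hat S_n$. We may therefore define $\hat\Delta\ge0$ by

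$$\hat\Delta^2=\langle\hat\mu,\hat\psi\rangle=\langle\hat\psi,\hat{\mathscr A}\hat\psi\rangle=\max_{v\in\hat S_n}\{2\langle\hat\mu,v\rangle-\langle v,\hat{\mathscr A}v\rangle\}.\tag{5}$$

We first bound $\hat\Delta$ from below. By (2), there is $a>0$ such that $f=(\mathscr R+a\mathscr I)^{-1}\mu$ satisfies $\langle\mu,f\rangle>z^2$. The function $1/(x+a)$ is a uniform limit of polynomials on $[0,\lambda_1]$, so $f$ is a limit of linear combinations of the functions $\mathscr R^k\mu$. As $\|\hat{\mathscr P}_n\|_\infty\le1$, condition (b) gives $\hat{\mathscr P}_nf\to f$ in probability. Taking $v=\hat{\mathscr P}_nf$ in (5), and using $\varepsilon_n+\alpha_n=o_P(1)$, we obtain

$$\hat\Delta^2\ge2\langle\mu,f\rangle-\langle f,\mathscr Rf\rangle+o_P(1)=\langle\mu,f\rangle+a\|f\|^2+o_P(1).$$

Hence $\hat\Delta>z$ with probability tending to one, and we restrict attention to this event.

Now put $u=\hat\psi/\hat\Delta$. By (5), $\langle u,\hat{\mathscr A}u\rangle=1$ and $\langle\hat\mu,u\rangle=\hat\Delta$. Condition (a) gives $\|u\|^2\le1/\theta_n$, so by Proposition 1

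$$\varepsilon_n\|u\|^2=o_P(1),\qquad\varepsilon_n\|u\|=(\varepsilon_n\cdot\varepsilon_n\|u\|^2)^{1/2}=o_P(1).$$

The classifier chooses group 1 exactly when $\langle X-\hat{\bar\mu},u\rangle>0$. Given the training data, this variable is normal in group $j$, with mean

$$(j-\tfrac12)\hat\Delta+\langle\mu_j-\hat\mu_j,u\rangle=(j-\tfrac12)\hat\Delta+o_P(1)$$

and variance

$$\sigma^2=\langle u,\mathscr Ru\rangle\le\langle u,\hat{\mathscr A}u\rangle+\varepsilon_n\|u\|^2=1+o_P(1).$$

In each group the mean thus lies on the correct side of zero, at distance at least $z/2+o_P(1)$. Consequently

$$\operatorname{err}(\hat\psi)\le1-\Phi(z/2)+o_P(1).$$

Since $z<\Delta$ was arbitrary, this proves the result when $\Delta=\infty$ and gives the upper bound when $\Delta<\infty$. In the latter case the two normal distributions have the same variance $\sigma^2$, and by (1) their means differ by $|\langle\mu,u\rangle|\le\Delta\sigma$. No threshold separates two such distributions with average error below $1-\Phi(\Delta/2)$, which is the matching lower bound. ∎

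### A.3 Proof of Theorem 1

Write $m=m_n$. We apply Proposition 2 with $\hat S_n=K_m(\hat{\mathscr R},\hat\mu)$ and $\alpha_n=0$. Condition (b) holds because $\hat{\mathscr R}^k\hat\mu$ belongs to $\hat S_n$ once $m>k$ and converges to $\mathscr R^k\mu$ in probability. For condition (a), set

$$B=1+\|\mu\|+\lambda_1,\qquad L=4B^2,\qquad\theta_n=\frac{\omega_m}{2L^m}.$$

We first check that $n^{1/2}\theta_n\to\infty$. The polynomial $p(x)=(x-\lambda_1)\cdots(x-\lambda_{m-1})$ is monic, so its coefficient vector $c\in\mathbb R^m$ has Euclidean norm $|c|\ge1$. It vanishes at $\lambda_1,\dots,\lambda_{m-1}$. The rest of the spectrum of $\mathscr R$ lies in $[0,\lambda_{m-1}]$, where $|p|\le\lambda_1\cdots\lambda_{m-1}$. Therefore

$$\omega_m\le c^{\mathsf T}Hc=\langle p(\mathscr R)\mu,\mathscr Rp(\mathscr R)\mu\rangle\le\lambda_1\|\mu\|^2(\lambda_1\cdots\lambda_{m-1})^2 .$$

Since $\lambda_k\to0$, it follows that $\omega_m^{1/m}\to0$, and hence $L^{2m}\omega_m^{r-2}\to0$. By (4),

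$$n\theta_n^2=\frac{n\omega_m^r}{4L^{2m}\omega_m^{r-2}}\to\infty .$$

In particular, by Proposition 1, the event $\varepsilon_n\le\min(1,\theta_n)$ has probability tending to one. On this event $\mu$, $\hat\mu$, $\mathscr R$ and $\hat{\mathscr R}$ all have norm at most $B$. Let $\hat H$ be the $m\times m$ matrix with entries $\hat h_{jk}=\langle\hat\mu,\hat{\mathscr R}^{j+k-1}\hat\mu\rangle$. Each entry contains at most $2m+1$ estimated factors. Replacing them one at a time by their true values gives $|\hat h_{jk}-h_{jk}|\le(2m+1)B^{2m}\varepsilon_n$, so that, in operator norm,

$$\|\hat H-H\|_\infty\le m(2m+1)B^{2m}\varepsilon_n\le L^m\varepsilon_n\le\omega_m/2 .$$

Every $v=\sum_{j=1}^mb_j\hat{\mathscr R}^{j-1}\hat\mu$ in $\hat S_n$ satisfies $\|v\|^2\le mB^{2m}|b|^2\le L^m|b|^2$. Thus

$$\langle v,\hat{\mathscr R}v\rangle=b^{\mathsf T}\hat Hb\ge\tfrac12\omega_m|b|^2\ge\theta_n\|v\|^2,$$

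which is condition (a). ∎

*Remark.* On the event just used, the conjugate gradient recursion does return the minimizer over $\hat S_n$, even if $\hat{\mathscr R}$ is indefinite. Its first $m$ iterates depend on $\hat{\mathscr R}$ only through the compression $\hat{\mathscr P}_n\hat{\mathscr R}\hat{\mathscr P}_n$. Since $\hat H$ is positive definite, $\hat S_n$ has dimension $m$ and the compression is positive definite on it. The recursion solves a positive definite system of dimension $m$ exactly in $m$ steps (Hestenes and Stiefel, 1952).

### A.4 Proof of Theorem 2

Write $m=m_n$, let $\hat S_n$ be spanned by the $m$ leading eigenfunctions of $\hat{\mathscr R}$, and take $\alpha_n=0$ and $\theta_n=\lambda_m/2$. The event $\varepsilon_n\le\theta_n$ has probability tending to one. By the min–max principle, the $m$th largest eigenvalue of $\hat{\mathscr R}$ is within $\varepsilon_n$ of $\lambda_m$. It is therefore at least $\theta_n$ on this event, which gives (a).

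On the orthogonal complement of $\hat S_n$ the spectrum of $\hat{\mathscr R}$ lies in $[-\varepsilon_n,\lambda_m+\varepsilon_n]$. Hence

$$\|(\mathscr I-\hat{\mathscr P}_n)\mathscr R\|_\infty\le\lambda_m+2\varepsilon_n=o_P(1).$$

So $\hat{\mathscr P}_ng\to g$ in probability for every $g$ in the range of $\mathscr R$, and by approximation for every $g$ in its closure. The closure contains all the functions $\mathscr R^k\mu$, which gives (b). Proposition 2 applies. ∎

### A.5 Proof of Theorem 3

Take $\hat S_n=L^2(\mathcal I)$ and $\theta_n=\alpha_n/2$ in Proposition 2. Condition (b) is trivial. Since $\langle v,\hat{\mathscr R}v\rangle\ge-\varepsilon_n\|v\|^2$, the inequality in (a) holds on the event $\varepsilon_n\le\theta_n$, whose probability tends to one. ∎
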